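# Collaborative Causal Discovery from Four Samples per Entity

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative causal discovery, each of $M$ entities has a causal graph on the same $n$ variables, the graphs form unknown clusters, and every entity must learn its own. Existing guarantees count interventions and let each one reveal an entire distribution. We ask how many individual *samples* an entity must provide when the members of a cluster share only a graph and have unrelated mechanisms.

We consider discrete variables with latent confounders, bounded Markov blankets, and standard positivity and local faithfulness conditions. If the clusters are large and their blankets differ at $\Omega(\log M)$ nodes, the answer is exactly four, for any number of clusters. Four samples per entity, with at most one intervention target chosen non-adaptively, recover every maximal ancestral graph exactly. Three adaptive samples can carry no information about the graph, however large the population is. Interventions of unrestricted size lower the threshold to exactly two and also handle Markov equivalent clusters.

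## 1 Introduction

In this paper, we determine how much data an entity must contribute to learn its causal graph jointly with others. Addanki and Kasiviswanathan [2021] introduced this collaborative problem. An entity working alone may need $n$ atomic (single-variable) interventions. They showed that roughly $\log M$ suffice when the graphs of $M$ entities form large, separated clusters.

Their model gives every entity exact conditional independence tests, both in its observational distribution and under each of its interventions. So although the experiments are shared, each entity still needs enough data to run a complete observational discovery algorithm by itself. This is often the harder requirement, as two scenarios illustrate.

**(a)** A clinic follows many patients and records many variables at each visit, but sees each patient only a few times.

**(b)** Many small manufacturers run similar processes. Each production run yields one long vector of measurements, and each firm can afford only a few trial runs.

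Pooling the data does not solve the problem, because sharing a graph is much weaker than sharing a distribution. A treatment may raise a marker in half of a cluster and lower it in the other half, which erases the edge from the pooled data. Variation between entities also creates dependences that no entity has. An entity with a few samples cannot settle even one independence query, and it does not know which other entities share its graph. We show that exact recovery is possible nevertheless.

### 1.1 Our Contributions

Let $\epsilon$ be the minimum strength of a local dependence and $\delta$ the failure probability. We find the number of samples per entity in three settings, counting observational and interventional samples together.

| Clusters are separated in | Interventions | Samples per entity |
|---|---|---|
| Markov blankets | atomic | exactly **4** |
| parent sets | any size | exactly **2** |
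| ancestral graphs, at $\alpha n$ nodes ($\alpha$ fixed) | atomic | $\Theta(\epsilon^{-2}\log(M/\delta))$ |

The first row is our main result (Theorem 3.4). It requires the blankets of different clusters to differ at $\Omega(\epsilon^{-4}\log(M/\delta))$ nodes, and each of the $k$ clusters to have $\Omega(\epsilon^{-4}n\log(nk/\delta))$ members. The first condition is optimal, and so is the second when $\delta\le 1/(nk)$. The theorem extends to clusters containing a small minority of other graphs (Theorem 3.5). For a bounded number of balanced clusters and a stronger separation, we give a polynomial-time algorithm (Theorem 3.6).

Three samples do not suffice, even with adaptive interventions of any fixed size (Theorem 5.1).

Markov equivalent graphs have equal blankets, so the first row does not cover them. The other two rows do (Section 4). With atomic interventions, such clusters rule out any constant number of samples. With one large intervention set per entity, two samples suffice, and the clusters need only logarithmically many members.

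Our constants grow quickly with the degree. In the main theorem they are $\gamma^{-O(\Delta^2)}$, where $\Delta$ bounds the blankets and $\gamma$ is the positivity parameter. The results locate the statistical limit, and we make no claim that the constants are practical.

### 1.2 Related Work

Addanki and Kasiviswanathan [2021], like the earlier work on interactive recommendation [Alon et al., 2009], assume exact answers to queries. Work on mixtures of graphical models [Hao et al., 2018; Saeed et al., 2020; Mazaheri et al., 2023; Varıcı et al., 2024] has one distribution per component. Here all $M$ distributions may differ.

Guo et al. [2023] identify one shared DAG from two samples per environment, assuming that its mechanisms are drawn independently of each other. Zhang et al. [2021] recover a union of supports from few samples per task when the precision matrices are random perturbations of a common one. Recovering the support of a new task then takes logarithmically many samples. We assume no law on the mechanisms and recover the graph of every entity.

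The closest technical precedent is Canonne et al. [2018]. They use a four-sample unbiased estimator of squared dependence to test conditional independence, and they match three moments for their lower bound. Our local statistic is a variant of theirs. Their lower bound concerns passive samples, and interventions require a different construction.

We also use selection by pairwise tests [Birgé, 2006], the colouring method for dependent sums [Janson, 2004], local searches for blankets and separating sets [Bresler et al., 2013; Pellet and Elisseeff, 2008], and convex relaxation as in community detection [Guédon and Vershynin, 2016].

## 2 Our Model and Problem Statement

**Notation.** The set $V$ contains $n$ observed variables with known finite alphabets. Entity $i$ has a causal Bayesian network with DAG $\mathcal D_i$ on $V\cup L_i$. The latents $L_i$ have no parents and are independent. We write $\|\cdot\|$ for the Euclidean norm, and assume $\Delta\ge1$, $0<\epsilon\le1$ and $0<\delta\le1/10$.

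**Samples.** To take a sample from an entity, we choose a set $I\subseteq V$ and values $x_I$, and receive one draw of $X_V$ under $\mathrm{do}(X_I=x_I)$. The sample is observational if $I=\emptyset$ and atomic if $|I|\le1$. Latents and noise are redrawn each time. The entity's mechanisms stay fixed.

### 2.1 Maximal Ancestral Graphs and Markov Blankets

The maximal ancestral graph (MAG) $\mathcal M_i$ joins two observed nodes when no set of other observed nodes d-separates them in $\mathcal D_i$. The edge is $u\to v$ if $u$ is an ancestor of $v$, and $u\leftrightarrow v$ if neither is an ancestor of the other. In particular, an observed parent is adjacent to its child, and two children of a latent are adjacent.

A *collider path* is a path whose inner nodes are all colliders. The *augmented graph* of a MAG is the undirected graph joining the endpoints of all collider paths. We use three facts from Richardson and Spirtes [2002].

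- **(M1)** The m-separations of $\mathcal M_i$ are the d-separations of $\mathcal D_i$ among observed nodes.
- **(M2)** A set $Z$ m-separates $u$ and $v$ if and only if it separates them in the augmented graph of the subgraph induced by the ancestors of $\{u,v\}\cup Z$.
- **(M3)** Non-adjacent nodes $u,v$ are not joined by a collider path consisting of ancestors of $\{u,v\}$.

We call the augmented graph $B_i$ of $\mathcal M_i$ the *blanket graph*. The neighbourhood $B_i(v)$ is the Markov blanket of $v$. Without latents, $B_i$ is the moral graph.

### 2.2 Our Model

For an entity with observational law $P$, define
$$\mathrm{dep}(v,u\mid Z)=\max_{z,a,a'}\big\|P(X_v=\cdot\mid X_Z=z,X_u=a)-P(X_v=\cdot\mid X_Z=z,X_u=a')\big\|.$$

**Definition 2.1.** An entity with MAG $\mathcal M$ and blanket graph $B$ is *$(\Delta,\gamma,\epsilon)$-regular* if:

- **(R1)** $B$ has maximum degree at most $\Delta$.
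- **(R2)** Each observed node takes each value with probability at least $\gamma$, given any values of its observed and latent parents.
- **(R3)** $\mathrm{dep}(v,u\mid B(v)\setminus\{u\})\ge\epsilon$ for $u\in B(v)$. If $u,v$ are adjacent in $\mathcal M$, then $\mathrm{dep}(v,u\mid Z)\ge\epsilon$ for every $Z\subseteq B(v)\setminus\{u\}$.
- **(R4)** If $u\to v$ in $\mathcal M$, then two interventions on $u$ give laws of $X_v$ at distance at least $\epsilon$.

A model that is faithful in its observational and interventional distributions satisfies (R3) and (R4) for some $\epsilon>0$. Nothing relates the mechanisms of different entities, and we assume no decay of correlations.

Write $G(v)$ for the neighbours of $v$ in an undirected graph $G$, or for its parents in a directed graph. Set
$$d(G,H)=|\{v:G(v)\ne H(v)\}|.$$

**Definition 2.2.** A tuple of graphs is *$(\ell,m)$-admissible* if every graph in it occurs at least $m$ times and any two distinct graphs in it are at distance at least $\ell$.

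> **Assumption:** The entities are regular. Those with the same MAG form a cluster. There are $k$ clusters, each has at least $m$ members, and the blanket graphs of different clusters are at distance at least $\ell$.
>
> **Access to each entity:** Individual atomic samples.
>
> **Goal:** Output the MAG of every entity, using as few samples per entity as possible.

Our algorithm is given $\Delta,\gamma,\epsilon,\ell,m$. It is not given $k$ or any graph.

## 3 Causal Discovery from Four Samples

In this section, we present the main algorithm. It learns the graph of a cluster by averaging over entities, and the cluster of an entity by averaging over nodes. Proofs are in Appendices A and B.

**Helper Routines.** Let $X^1,\dots,X^4$ be the samples of one entity, and let $e(a)$ be the indicator vector of the value $a$. For disjoint $Z,W\subseteq V\setminus\{v\}$, define
$$h(v,W\mid Z)=\mathbf 1\{X^1_Z=X^2_Z=X^3_Z=X^4_Z,\ X^1_W=X^3_W,\ X^2_W=X^4_W\}\,\big\langle e(X^1_v)-e(X^2_v),\,e(X^3_v)-e(X^4_v)\big\rangle .$$
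Then $|h|\le2$. We call $\{v\}\cup Z\cup W$ the *window* of the statistic. Put
$$p=\gamma^{\Delta+1},\qquad \tau=\tfrac12p^{8\Delta}\epsilon^2,\qquad \chi=15\Delta^3,\qquad\lambda=\frac{\tau}{16\chi},\qquad\kappa=\frac{\lambda\tau}2 .$$

**Lemma 3.1.** (a) For four independent samples from any law $Q$,
$$\mathbf E\,h(v,W\mid Z)=\sum_{z,w,w'}Q(z,w)^2Q(z,w')^2\,\|Q(X_v=\cdot\mid z,w)-Q(X_v=\cdot\mid z,w')\|^2 .$$
(b) Take four observational samples of a regular entity with $B(v)\subseteq Z\cup W$, and condition on their values outside the window. The conditional mean of $h(v,W\mid Z)$ is $0$ if $B(v)\subseteq Z$. Otherwise it is at least $p^{4|Z\cup W|}\epsilon^2$.

Part (a) shows that effects of opposite sign cannot cancel. Part (b) addresses a second difficulty. A network of bounded degree can have long-range dependence, so an average over its nodes need not concentrate around its mean. When the window contains the true blanket, however, the signal is present whatever happens elsewhere.

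We do not know the true blanket, so we compare candidates in pairs and put both in the window. For sets $A,A'$, let
$$\varphi_v(A,A')=\begin{cases}0&\text{if }A\subseteq A',\\ h(v,A\setminus A'\mid A')-\tau&\text{otherwise.}\end{cases}$$
For graphs $G,H$, the *score* computed from the samples of entity $i$ is
$$S_i(G,H)=\sum_v\psi_v,\qquad \psi_v=\varphi_v(G(v),H(v))-\varphi_v(H(v),G(v)).$$
The score is antisymmetric, $|\psi_v|\le4$, and $\psi_v=0$ when $G(v)=H(v)$.

**Lemma 3.2.** Let entity $i$ be regular and take four observational samples. For every graph $H$ of maximum degree at most $\Delta$,
$$\mathbf E\,e^{-\lambda S_i(B_i,H)}\le e^{-\kappa\,d(B_i,H)} .$$
More generally, if the sum is restricted to any fixed $t$ nodes at which $B_i$ and $H$ differ, the bound is $e^{-\kappa t}$.

### 3.1 Recovering the Clusters

We say that a tuple $(G_i)$ *beats* a tuple $(H_i)$ if $\sum_iS_i(G_i,H_i)>0$. All candidate graphs have maximum degree at most $\Delta$.

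> **Algorithm 1: FourSample**
>
> 1. Independently, each entity becomes an *observer* with probability $1/2$ and takes four observational samples. Otherwise it picks a uniform node $u$ and takes four samples under $\mathrm{do}(u)$, each with a fresh uniform value.
> 2. Among the $(\ell,m/4)$-admissible tuples indexed by the observers, find the one that beats all the others.
> 3. Each remaining entity takes the graph of this tuple that has a positive score against the other graphs of the tuple. Entities with the same graph form a cluster.
> 4. In a cluster with graph $B$, keep an edge $\{u,v\}$ if the observers' average of $h(v,\{u\}\mid Z)$ is at least $\tau$ for every $Z\subseteq B(v)\setminus\{u\}$. Either endpoint may serve as $v$.
> 5. Orient a kept edge as $u\to v$ if the average of $h(v,\{u\}\mid\emptyset)$, over the members that intervened on $u$, is at least $\tau$. If neither direction passes, make it bidirected.

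**Overview of Algorithm FourSample.** Two entities in one cluster need not have similar statistics, so we never compare entities with each other. Step 2 compares complete explanations of the population. A wrong explanation either gives some entity a distant graph, which is wrong at many nodes, or introduces a false graph, which is wrong for many entities. In both cases the evidence against it outweighs the number of such explanations.

**Theoretical Guarantees.** The next lemma makes this precise. It does not depend on how the scores are built.

**Lemma 3.3.** Let $\mathbf G=(G_1,\dots,G_M)$ be $(\ell,m)$-admissible with $k$ distinct graphs. Suppose that, for some $\kappa>0$, it fails to beat each other admissible tuple $\mathbf H$ with probability at most $e^{-\kappa D(\mathbf H)}$, where $D(\mathbf H)=\sum_id(G_i,H_i)$. If
$$\kappa\ell\ge4\log(8M^2/\delta)\qquad\text{and}\qquad\kappa m\ge2\log(8kn^{\Delta+1}/\delta),$$
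then with probability at least $1-\delta$, $\mathbf G$ is the unique admissible tuple that beats all the others.

### 3.2 Learning Causal Graphs from the Clusters

Once the clusters are known, Steps 4 and 5 run the independence tests on whole clusters. An atomic intervention raises the probability of any sample by a factor of at most $1/\gamma$. The entities that intervene can therefore be classified from the same four samples.

**Theorem 3.4.** There is $C=\gamma^{-O(\Delta^2)}$ such that the following holds under the assumption of Section 2.2. If
$$\ell\ge C\epsilon^{-4}\log(M/\delta)\qquad\text{and}\qquad m\ge C\epsilon^{-4}\,n\log(nk/\delta),$$
then Algorithm FourSample outputs the exact MAG of every entity with probability at least $1-\delta$. Each entity takes four samples and intervenes on at most one node, chosen non-adaptively.

Addanki and Kasiviswanathan also allow the MAGs within a cluster to differ, and give each entity the dominant MAG of its cluster. Four samples achieve this when the exceptions are few and close to the dominant graph.

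**Theorem 3.5.** Let $\eta=\tau/200$. Suppose that regular entities are partitioned into $k$ clusters of size at least $m$. In each cluster, at least a fraction $1-\eta$ share a dominant MAG, and the blanket graph of every other member is within distance $\eta\ell$ of the dominant one. Suppose the dominant blanket graphs are at pairwise distance at least $\ell$. Under the bounds of Theorem 3.4, with probability at least $1-\delta$, Algorithm FourSample gives every entity the dominant MAG of its cluster.

Step 2 is an exhaustive search. A convex program can replace it, at the cost of a stronger separation.

**Theorem 3.6.** Fix $w>0$ and allow $C$ to depend on $\Delta,\gamma,w$. In the setting of Theorem 3.4, suppose that every cluster has at least $wM$ members, $\ell=\alpha n$, and $n\ge C\alpha^{-2}\epsilon^{-8}$. Then the same conclusion can be reached from the same samples in time polynomial in $M$ and $n$, with an exponent depending only on $\Delta/w$.

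## 4 Causal Discovery under the $\alpha$-Clustering Property

The *$\alpha$-clustering* property of Addanki and Kasiviswanathan requires distinct MAGs to differ in the incident edges of at least $\alpha n$ nodes. It allows Markov equivalent clusters, which only interventions can separate. Proofs for this section are in Appendix C.

**Overview of Algorithm TwoSample.** Each entity puts every node into a set $I$ independently with probability $1/2$. It takes two samples under $\mathrm{do}(X_I)$, with independent uniform values. Let $q_W$ be the number of configurations of $W$, and replace $h$ by
$$g(v,W\mid Z)=\mathbf 1\{Z\cup W\subseteq I,\ v\notin I,\ X^1_Z=X^2_Z,\ X^1_v=X^2_v\}\,\big(\mathbf 1\{X^1_W=X^2_W\}-q_W^{-1}\big).$$
For alphabets of size at most $q$, use $\tau=2^{-2\Delta-3}q^{-4\Delta}\epsilon^2$. The candidates are now directed graphs of total degree at most $\Delta$, compared through their parent sets. The algorithm returns the $(\ell,m)$-admissible tuple that beats all the others.

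**Theorem 4.1.** Let $G_i$ be the subgraph of $\mathcal D_i$ on $V$. Suppose that:

- every MAG has maximum degree at most $\Delta$;
- for each edge $u\to v$ of $G_i$, two interventions on $G_i(v)$ that differ only at $u$ give laws of $X_v$ at distance at least $\epsilon$;
- the tuple $(G_i)$ is $(\ell,m)$-admissible with $k$ distinct graphs, where $\ell\ge C\epsilon^{-4}\log(M/\delta)$, $m\ge C\epsilon^{-4}\log(nk/\delta)$ and $C=C(\Delta,q)$.

Then Algorithm TwoSample recovers every $G_i$ with probability at least $1-\delta$.

This theorem needs no positivity, and the members of a cluster may have different latent structures. Without latents, $\alpha$-clustering gives $\ell\ge\alpha n/(2\Delta+1)$. Indeed, if the incident edges of a node differ, then either its parent set differs, or it is a parent in one of the two graphs of a node whose parent set differs.

With atomic interventions, the cost is no longer constant. The upper bound below is a finite-sample version of the algorithm of Addanki and Kasiviswanathan, and Proposition 5.2(d) matches it.

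**Proposition 4.2.** Fix $\alpha,\Delta,\gamma$. If regular entities satisfy $\alpha$-clustering and every cluster has at least $n$ members, then $O(\epsilon^{-2}\log(M/\delta))$ atomic samples per entity recover all MAGs with probability at least $1-\delta$.

## 5 Lower Bounds on the Number of Samples

Our lower bounds use binary variables and no latents. They hold for randomized algorithms that may choose each sample after seeing all earlier samples of all entities. Proofs are in Appendix D.

**Theorem 5.1.** For every $s\ge1$ there are $\gamma,\epsilon>0$ with the following property. For every multiple $n$ of $4s+2$, there are two DAGs whose blanket graphs are at distance $n/(2s+1)$, and a prior on faithful, $(4s+1,\gamma,\epsilon)$-regular mechanisms for each. Any three adaptively chosen samples, with interventions of size at most $s$, have the same joint law under the two priors.

Consequently, for any cluster sizes, no algorithm taking three such samples per entity can guarantee success probability above $1/2$, even if it is told the two DAGs.

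For $s=1$ and large $n$ and $m$, these instances satisfy the hypotheses of Theorem 3.4. So four is the exact threshold.

**Outline of the Lower Bound.** We hide a possible edge $u\to v$ behind $4s$ mediators. The edge acts only when all mediators equal $1$. An experimenter who could set $u$ and all the mediators would detect it with two samples per entity. With $s$ targets, most mediators are left to chance, and their probabilities depend on a parameter $t$ that varies across entities. The cases $u=0$ and $u=1$ are then observed with different weights on $t$. A degree count shows that three samples cannot make these weights agree, and this leaves room to match the two laws exactly.

The remaining bounds come from disjoint edges.

**Proposition 5.2.** Let $\epsilon\le1/10$. There is an absolute constant $c>0$ such that the following are necessary for success probability $1-\delta$, already for $(1,1/4,\epsilon)$-regular entities. In (a), (b) and (d), assume $M\ge2m+2$.

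- **(a)** At least two samples per entity, even with interventions of any size and $\ell=n/2$.
- **(b)** $\ell\ge c\,\epsilon^{-4}\log(M/\delta)$, if each entity gives at most four samples.
- **(c)** $m\ge c\,\epsilon^{-4}n\log(1/\delta)$, if each entity gives at most four atomic samples.
- **(d)** At least $c\,\epsilon^{-2}\log(M/\delta)$ atomic samples per entity under $\alpha$-clustering alone, even for $\alpha=1$.

## 6 Conclusion

Collaboration can replace almost all of an entity's own data. When the clusters differ in their blankets, four samples per entity determine every causal graph, although the entities share no parameters and none can test an independence alone.

Three questions remain open. We do not know whether the optimal separation in Theorem 3.4 can be reached in polynomial time. We do not know the sample cost for clusters with equal blanket graphs but distant skeletons. Finally, our dependence on $\Delta$ is unlikely to be the best possible.

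---

# Appendix

## A Helper Routines

Fix a regular entity with observational law $P$, MAG $\mathcal M$ and blanket graph $B$.

**Claim A.1.**

- (a) For disjoint $S,T\subseteq V$, we have $P(x_S\mid x_T)\ge p^{|S|}$.
- (b) Let $S_1,\dots,S_t$ be disjoint sets with no edge of $B$ between any two. Given the variables outside their union, the $X_{S_j}$ are independent, and each has the same law as it has given $X_{V\setminus S_j}$.
- (c) The law $Q$ of a sample under an atomic intervention with a uniform value satisfies $Q\le P/\gamma$.

*Proof.* (a) Fix $x$ and $v$. Multiply the mechanisms of all observed nodes other than $v$ and its children, and let $R$ be the mean of this product over the latents. It does not depend on $x_v$. Since $v$ has at most $\Delta$ children, $P(x)\ge\gamma^{\Delta+1}R$. Bounding the children's mechanisms by $1$ and summing over $x_v$ gives $P(x_{V\setminus\{v\}})\le R$. Hence $P(x_v\mid x_{V\setminus\{v\}})\ge p$. Averaging gives the same bound for any smaller conditioning set, and the chain rule gives (a).

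(b) By (M1) and (M2), two nodes that are non-adjacent in $B$ are independent given all other nodes. As $P$ is positive, it factorizes over the cliques of $B$ by the Hammersley–Clifford theorem. No clique meets two of the sets $S_j$, which gives (b).

(c) Intervening on $u$ deletes its mechanism from the product, and that factor is at least $\gamma$. ∎

**Proof of Lemma 3.1.** (a) Condition on the four samples on $Z\cup W$. The indicator equals $1$ exactly when their values have the form $(z,w),(z,w'),(z,w),(z,w')$. The two vectors in the inner product are then independent, and both have mean $Q(X_v=\cdot\mid z,w)-Q(X_v=\cdot\mid z,w')$.

(b) Condition first on all coordinates except $v$. The law $\pi^j$ of $X_v^j$ depends only on $X^j_{B(v)}$. When the indicator equals $1$, we have $\pi^1=\pi^3$ and $\pi^2=\pi^4$. So the conditional mean of $h$ is the indicator times $\|\pi^1-\pi^2\|^2$. This is nonnegative, and it vanishes if $B(v)\subseteq Z$.

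Otherwise pick $u\in B(v)\cap W$. By (R3), there are configurations $y,y'$ of $Z\cup W$ that differ only at $u$ and give laws of $X_v$ at distance at least $\epsilon$. Given the outside of the window, the samples take the values $y,y',y,y'$ with probability at least $p^{4|Z\cup W|}$, by Claim A.1(a). ∎

**Proof of Lemma 3.2.** Let $v$ satisfy $B(v)\ne H(v)$. The term $\psi_v$ depends on the window $\{v\}\cup B(v)\cup H(v)$. Condition on the outside of this window and apply Lemma 3.1(b), with $|Z\cup W|\le2\Delta$.

- If $B(v)\not\subseteq H(v)$, then $\varphi_v(B(v),H(v))$ has mean at least $2\tau-\tau=\tau$.
- If $H(v)\not\subseteq B(v)$, then $-\varphi_v(H(v),B(v))$ has mean $\tau$.

At least one case occurs, so $\psi_v$ has conditional mean at least $\tau$.

The graph $B\cup H$ has degree at most $2\Delta$, so at most $14\Delta^3$ other nodes lie within distance three of any node. Colour the nodes greedily with $\chi$ colours so that nodes of one colour are at distance at least four. Their windows are then disjoint and non-adjacent.

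Let $\Sigma_c$ be the sum of the $t_c$ terms of colour $c$, and condition on the outside of all their windows. By Claim A.1(b), these terms are independent and each has mean at least $\tau$. They lie in $[-4,4]$, so Hoeffding's lemma gives $\mathbf E\,e^{-x\Sigma_c}\le\exp(t_c(-x\tau+8x^2))$ for $x>0$. By Hölder's inequality,
$$\mathbf E\,e^{-\lambda\sum_c\Sigma_c}\le\prod_c\big(\mathbf E\,e^{-\lambda\chi\Sigma_c}\big)^{1/\chi}\le\exp\big(t(-\lambda\tau+8\lambda^2\chi)\big)=e^{-\kappa t}.\qquad∎$$

**Claim A.2.** If $u,v$ are non-adjacent in $\mathcal M$, then some $Z\subseteq B(v)\setminus\{u\}$ m-separates them. The set $Z$ depends only on $\mathcal M$.

*Proof.* Let $A$ be the set of ancestors of $\{u,v\}$. Let $Z$ be the neighbourhood of $v$ in the augmented graph of $\mathcal M[A]$. Then $Z\subseteq B(v)$, and $u\notin Z$ by (M3). The ancestors of $\{u,v\}\cup Z$ are exactly $A$, so (M2) applies. ∎

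## B Discovery from Four Samples

### B.1 Recovering the Clusters

**Proof of Lemma 3.3.** By antisymmetry, at most one tuple beats all the others. The true tuple has $D=0$, so it suffices to show that $\sum_{\mathbf H}e^{-\kappa D(\mathbf H)}\le1+\delta$, where the sum is over all admissible tuples.

Let $\mathcal T$ be the set of true graphs. For $H\notin\mathcal T$, let $t(H)\ge1$ be its distance from $\mathcal T$. Group the tuples by the set $\mathcal N$ of graphs that they use outside $\mathcal T$. Each such graph is used at least $m$ times, so
$$D(\mathbf H)\ge m\sum_{H\in\mathcal N}t(H).\tag{1}$$

Fix $\mathcal N$ and an entity $i$. We claim that at most one possible value of $H_i$ is at distance less than $\ell/2$ from $G_i$. By separation, $\mathcal T$ contains only one such graph, namely $G_i$, and $\mathcal N$ contains at most one. If $\mathcal N$ contains one, admissibility prevents $G_i$ from occurring in the tuple. This proves the claim.

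There are at most $|\mathcal N|+k\le2M$ other values of $H_i$. Hence the tuples with this $\mathcal N$ satisfy
$$\sum e^{-\kappa D(\mathbf H)/2}\le\big(1+2Me^{-\kappa\ell/4}\big)^M\le e^{\delta/4}.\tag{2}$$

At most $n^{(\Delta+1)t}$ graphs are at distance $t$ from a given graph. Therefore
$$\sum_{H\notin\mathcal T}e^{-\kappa mt(H)/2}\le k\sum_{t\ge1}\big(n^{\Delta+1}e^{-\kappa m/2}\big)^t\le\delta/4.$$
Apply (1) to one half of the exponent and (2) to the other. Summing over $\mathcal N$ gives
$$\sum_{\mathbf H}e^{-\kappa D(\mathbf H)}\le e^{\delta/4}\prod_{H\notin\mathcal T}\big(1+e^{-\kappa mt(H)/2}\big)\le e^{\delta/2}\le1+\delta.\qquad∎$$

### B.2 Learning Causal Graphs from Clusters

**Proof of Theorem 3.4.** Note that $\kappa=\gamma^{O(\Delta^2)}\epsilon^4$. For $C$ large enough, each of the following four events fails with probability at most $\delta/4$.

1. Every cluster $\mathcal C$ has at least $|\mathcal C|/4$ observers, and at least $|\mathcal C|/(4n)$ members intervening on each node. This follows from Chernoff's bound. We fix such a choice of roles from now on.
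2. Step 2 returns the true blanket graphs of the observers. Their scores are independent, so Lemma 3.2 and Markov's inequality give the hypothesis of Lemma 3.3.
3. For every other entity, its true blanket graph has a positive score against those of all other clusters. By Claim A.1(c) and Lemma 3.2, this fails with probability at most $Mk\gamma^{-4}e^{-\kappa\ell}$.
4. Every average in Steps 4 and 5, formed with the true clusters and blankets, is within $\tau/2$ of its mean. There are at most $kn\Delta2^\Delta$ of them. By Hoeffding's inequality, each fails with probability at most $2\exp(-m\tau^2/(128n))$.

The last two events refer only to the true clusters, so reusing the samples causes no difficulty. Suppose all four events hold. Then the clusters and blanket graphs are correct.

Consider an edge $\{u,v\}$ of a cluster's blanket graph. If $u,v$ are adjacent in the MAG, every average in Step 4 has mean at least $p^{4\Delta}\epsilon^2\ge2\tau$, by Lemma 3.1(a), Claim A.1(a) and (R3). If they are not adjacent, Claim A.2 gives one set $Z$ for which the mean is zero in every member. So Step 4 finds the skeleton.

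Now let $u,v$ be adjacent. If $u$ is not an ancestor of $v$, the statistic in Step 5 has mean zero. If it is, the mean is at least $\gamma^4\epsilon^2\ge2\tau$, by Lemma 3.1(a) and (R4), since $u$ has at most $1/\gamma$ values. So every orientation is correct. ∎

**Proof of Theorem 3.5.** We adjust the four events above. By Chernoff's bound, we may also assume that exceptional entities form at most a fraction $4\eta$ of each cluster's observers, and of each group of its members with a common target.

Let $G_i$ be the dominant blanket graph of the cluster of $i$. Fix an admissible $\mathbf H$, and put $d_i=d(G_i,H_i)$ and $D=\sum_id_i$. Let $r_i$ count the nodes where both $H_i$ and $B_i$ differ from $G_i$. Apply Lemma 3.2 to the other $d_i-r_i$ nodes, and use $\psi_v\ge-4$ on these $r_i$ nodes. Since $\kappa\le\lambda$,
$$\mathbf E\,e^{-\lambda S_i(G_i,H_i)}\le e^{-\kappa d_i+5\lambda r_i}.\tag{3}$$

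If $d_i\ge\ell/2$, then $r_i\le\eta\ell\le2\eta d_i$. Within one cluster, all observers with $d_i<\ell/2$ have the same $H_i$. If there are any, call their common distance $t$. Every observer of that cluster then has $d_i\ge t$. Among those with $d_i=t$, only the exceptional ones have $r_i>0$, and for them $r_i\le t$. They contribute at most $4\eta$ times the cluster's sum of the $d_i$.

Hence $\sum_ir_i\le6\eta D$. As $30\lambda\eta\le\kappa/2$, Lemma 3.3 applies with $\kappa/2$ in place of $\kappa$.

In Step 3 the compared graphs are at distance at least $\ell$, so $r_i\le\eta d_i$. By (3) and Claim A.1(c), each comparison fails with probability at most $\gamma^{-4}e^{-\kappa\ell/2}$.

In Steps 4 and 5, every entity's mean lies in $[0,2]$. So a mean that was zero is now at most $8\eta<\tau/2$. A mean that was at least $2\tau$ is now at least $2\tau(1-4\eta)>3\tau/2$. The same threshold works. ∎

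### B.3 A Polynomial-Time Algorithm

**Proof of Theorem 3.6.** It suffices to find the $k$ blanket graphs. Every entity can then apply Step 3, and the rest of the algorithm runs in polynomial time.

Assume the first event in the proof of Theorem 3.4. There are $N\ge m/4$ observers, and each cluster holds at least a fraction $w'=w/4$ of them. Put $K=\lfloor1/w\rfloor\ge k$ and $\mu=p^{4(K+1)\Delta}\epsilon^2$. Implicit constants depend on $\Delta,\gamma,w$. By the bound on $m$, each concentration statement below fails with probability at most $\delta/12$.

*Union of the blankets.* For each $v$, find the smallest $U\subseteq V\setminus\{v\}$ of size at most $K\Delta$ that passes this test: for every $W$ of size at most $\Delta$, the observers' average of $h(v,W\mid U)$ is below $w'\mu/2$.

By Hoeffding's inequality, all these averages are within $w'\mu/4$ of their means. If $U$ contains the blanket of $v$ in every cluster, all the means are zero. If it misses part of a blanket $B(v)$, take $W=B(v)\setminus U$. By Lemma 3.1, the mean is at least $\mu$ in that cluster and nonnegative in the others, so $U$ fails. We therefore find exactly $U_v=\bigcup_iB_i(v)$.

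*Convex program.* Let $F=\{(v,u):u\in U_v\}$, so that $|F|\le K\Delta n$. Define two matrices with rows indexed by observers and columns by $F$:
$$Y_{i,(v,u)}=h_i(v,\{u\}\mid U_v\setminus\{u\}),\qquad A^\star_{i,(v,u)}=\mathbf 1\{u\in B_i(v)\}.$$
The matrix $A^\star$ has rank at most $K$, so its nuclear norm is at most $R=\sqrt{KN|F|}$. Let $J$ be the all-ones matrix. Compute $\hat A$ maximizing $\langle Y-\frac\mu2J,A\rangle$, to additive error $1$, over matrices with entries in $[0,1]$ and nuclear norm at most $R$.

Write $Y=\bar Y+E$, where each entry of $\bar Y$ is the conditional mean given the outside of its window. By Lemma 3.1(b), $\bar Y=0$ where $A^\star=0$, and $\bar Y\ge\mu$ where $A^\star=1$. With $\|\cdot\|_1$ the entrywise norm,
$$\tfrac\mu2\|\hat A-A^\star\|_1\le\langle\bar Y-\tfrac\mu2J,\,A^\star-\hat A\rangle\le\langle E,\hat A-A^\star\rangle+1\le2R\|E\|_{\rm op}+1 .$$

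Split the columns into $O(1)$ groups, so that the windows in a group are disjoint and non-adjacent in $\bigcup_iB_i$. Given the outside of a group's windows, its entries in $E$ are independent, centred and bounded by $4$, by Claim A.1(b). An $a\times b$ matrix of this kind has operator norm $O(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$ [Vershynin, 2018, Theorem 4.4.5]. Taking $t=\sqrt N$ and using $N\ge n$ gives $\|E\|_{\rm op}=O(\sqrt N)$. Thus
$$\|\hat A-A^\star\|_1=O(N\sqrt n/\epsilon^2).$$

*Rounding.* Let $r=\alpha n/13$. Call an observer *good* if its row of $\hat A$ is within $\ell_1$-distance $r$ of its true row. The number $b$ of other observers is $O(N/(\alpha\epsilon^2\sqrt n))$. By the bound on $n$, we have $b\le\mu w'N/100$.

Call an observer *central* if at least $w'N/2$ rows of $\hat A$ are within $2r$ of its row. Every good observer is central. Every central row is within $2r$ of a good row, and hence within $3r$ of a true row. Distinct true rows are at least $13r$ apart. So joining central observers whose rows are within $6r$ produces exactly $k$ classes. Each class differs from the observers of one cluster in at most $b$ members.

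Over the observers of a true cluster, the average of each column of $Y$ is within $\mu/4$ of its mean, by Hoeffding's inequality. That mean is either zero or at least $\mu$. Using the computed class instead changes the average by at most $4b/(w'N)\le\mu/25$. Thresholding the class averages at $\mu/2$ therefore gives every blanket graph exactly. ∎

## C Discovery under the $\alpha$-Clustering Property

**Proof of Theorem 4.1.** Suppose $G_i(v)\subseteq Z\cup W$. When $Z\cup W\subseteq I$ and $v\notin I$, the law $f(z,w)$ of $X_v$ depends only on the values assigned to $G_i(v)$, because the latents have no parents. Let $\bar f(z)$ be its average over $w$. Given the assigned values, the probability that $X_v^1=X_v^2$ is the inner product of the two laws. Therefore
$$\mathbf E\,g(v,W\mid Z)=\frac{2^{-|Z\cup W|-1}}{q_Z^2q_W^2}\sum_z\Big(\sum_w\|f(z,w)\|^2-q_W\|\bar f(z)\|^2\Big)=\frac{2^{-|Z\cup W|-1}}{q_Z^2q_W^2}\sum_{z,w}\|f(z,w)-\bar f(z)\|^2 .$$
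This is zero if $G_i(v)\subseteq Z$. Otherwise the last sum is at least $\epsilon^2/2$, and the mean is at least $2\tau$ when $|Z\cup W|\le2\Delta$. As in Lemma 3.2, $\mathbf E\,\psi_v\ge\tau$ whenever $G_i(v)\ne H(v)$.

Write each variable as a function of its parents and its own independent noise. Then $\psi_v$ depends only on the random design inside its window, and on the noise and latent parents of $v$ in the two samples.

Give different colours to nodes within distance two in $G_i\cup H$, and to nodes with a common latent parent. Each node conflicts with at most $2\Delta+4\Delta^2+\Delta<\chi$ others, so $\chi$ colours suffice. Terms of one colour are independent. The last calculation in Lemma 3.2 now gives $\mathbf E\,e^{-\lambda S_i(G_i,H)}\le e^{-\kappa d(G_i,H)}$, with $\lambda,\kappa$ defined from the new $\tau$. Lemma 3.3 completes the proof. ∎

**Proof of Proposition 4.2.** Note that $M\ge n$. By Claim A.1(a) and Hoeffding's inequality, $O(\epsilon^{-2}\log(M/\delta))$ observational samples let every entity estimate, within $\epsilon/10$, the law of each node given any $2\Delta$ or fewer others.

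The blanket $B_i(v)$ is then the smallest set $Z$ such that, given $Z$, varying any $\Delta$ further nodes changes the estimate by less than $\epsilon/2$. The skeleton follows from (R3) and Claim A.2.

Draw $O(\alpha^{-1}\log(M/\delta))$ nodes uniformly with replacement, common to all entities. For each draw $u$, every entity takes $O(\epsilon^{-2}\log(2/\alpha))$ fresh samples under atomic interventions on $u$ and on its neighbours. By (R4), this gives the edges at $u$ with error probability at most $\alpha/10$.

On one draw, two entities disagree with probability at most $\alpha/5$ if they are in the same cluster, and at least $4\alpha/5$ otherwise. By Chernoff's bound, thresholding the fraction of disagreements at $\alpha/2$ recovers the clusters.

Finally, assign the $n$ nodes to distinct members of each cluster. Each member finds the children of its node from $O(\epsilon^{-2}\log(M/\delta))$ samples. The remaining edges are bidirected. ∎

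## D Lower Bounds

Our instances are disjoint unions of small components. Their parameters are drawn independently for each component and each entity. Include the algorithm's random seed in its transcript.

The probability of a transcript is then a factor depending only on the algorithm, times one *likelihood* for each entity and component. That likelihood is the probability of the recorded outcomes under the recorded interventions, averaged over the prior. So it suffices to compare likelihoods for fixed interventions and outcomes, even for adaptive algorithms.

**Proof of Theorem 5.1.** Let $r=4s$. A component has binary nodes $u,w_1,\dots,w_r,v$. The graph $G^0$ has the edges $u\to w_j\to v$, and $G^1$ also has $u\to v$. Their blanket graphs have degree at most $r+1$ and differ exactly at $u$ and $v$. The two DAGs consist of $n/(r+2)$ copies of $G^0$ and of $G^1$, respectively.

*Mechanisms.* Fix $T\subset(1/2,1)$ with $|T|=3r+4$. For parameters $t\in T$ and $\theta_0,\theta_1$, set
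$$P(u=1)=t,\qquad P(w_j=1\mid u=1)=t,\qquad P(w_j=1\mid u=0)=1-t,$$
$$P(v=1\mid u,w)=\tfrac12+\nu\sum_jw_j+\rho\,\theta_u\,\mathbf 1\{w_1=\dots=w_r=1\}.$$
The constants $\nu,\rho>0$ are chosen below.

*Priors.* Put $b_0(t)=(1-t)^{r+1-s}$ and $b_1(t)=t^{r+1-s}$. Let $\mathcal V_a$ be the space of polynomials of degree at most $3r+3$ that are divisible by $b_a^2$. Polynomials of this degree are determined by their values on $T$, so we view $\mathcal V_0$ and $\mathcal V_1$ as subspaces of $\mathbb R^T$.

A polynomial in both spaces is divisible by $b_0^2b_1^2$, which has degree $4(r+1-s)=3r+4$. Hence $\mathcal V_0\cap\mathcal V_1=\{0\}$, and so $\mathcal V_0^\perp+\mathcal V_1^\perp=\mathbb R^T$. Choose
$$D_0\perp\mathcal V_0,\qquad D_1\perp\mathcal V_1,\qquad D_0(t)+D_1(t)=1\ \text{ for all }t\in T,$$
and a constant $A$ with $A^2>\max_tD_0(t)D_1(t)$. Draw $t$ uniformly from $T$, along with independent uniform signs $\xi,\zeta$. Set
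$$G^0:\quad\theta_0=\theta_1=\xi\sqrt{A^2-D_0(t)D_1(t)},$$
$$G^1:\quad\theta_0=\xi A+\zeta D_0(t),\qquad\theta_1=\xi A-\zeta D_1(t).$$

Given $t$, both priors are symmetric under $\theta\mapsto-\theta$, and both have $\mathbf E\,\theta_0\theta_1=A^2-D_0D_1$. The values of $\mathbf E\,\theta_a^2$ differ by $D_a^2+D_0D_1=D_a$.

*Equality of the likelihoods.* Consider an outcome with $u=a$, under an intervention on at most $s$ nodes. Its probability has the form $f(t)+\theta_af'(t)$, for polynomials $f,f'$ of degree at most $r+1$.

The polynomial $f'$ vanishes unless all $w_j=1$. In that case, each node among $u,w_1,\dots,w_r$ that is not intervened on contributes a factor $t$ if $a=1$, and a factor $1-t$ if $a=0$. So $b_a$ always divides $f'$.

Multiply three such probabilities and average over the prior. The terms behave as follows.

- Terms of odd degree in $\theta$ vanish.
- Terms of degree zero, and terms in $\theta_0\theta_1$, agree under the two priors.
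- The coefficient of $\theta_a^2$ is a polynomial $c_a\in\mathcal V_a$. Its contributions differ by $|T|^{-1}\sum_tc_a(t)D_a(t)=0$.

So the likelihoods are equal.

*Faithfulness and regularity.* First take $\nu=\rho=0$. Since $t>1/2$, the nodes $u,w_j$ are dependent given any other nodes, and $w_i,w_j$ are dependent given any set that omits $u$. Fix $\nu<1/(4r)$ small enough to preserve these dependences. With $\rho=0$ we also have the following.

- Given any other nodes, changing $w_j$ from $0$ to $1$ raises the conditional probability of $v=1$ by at least $\nu$. This is because the mediators are nonnegatively correlated under such conditioning.
- Given a set that omits some mediator, changing $u$ from $0$ to $1$ raises that probability by at least $\nu(2t-1)$.
- Given $u$, $v=1$ and any other mediators, the odds ratio of $w_i,w_j$ is $c(c+2\nu)/(c+\nu)^2\ne1$, for some $c>0$.
- Intervening on $u$ affects every $w_j$ and $v$, and intervening on $w_j$ affects $v$.

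The priors have finite support, so these properties persist for a small enough $\rho>0$, with all probabilities in $(0,1)$. The only remaining d-connection is between $u$ and $v$ given all mediators in $G^1$. There $\theta_0-\theta_1=\pm1$, so the dependence is present. Every model is therefore faithful, and finiteness gives common values of $\gamma$ and $\epsilon$.

Finally, take two clusters of any sizes, and assign one more entity by a fair coin. The transcript is independent of the coin. ∎

**Proof of Proposition 5.2.** We take $n$ and $\ell$ even. A component has nodes $u,v\in\{\pm1\}$. If it has the edge $u\to v$, then $u$ is uniform and $P(v\mid u)=(1+\theta uv)/2$, with $\theta=\pm\epsilon$. The reversed edge is defined symmetrically. If there is no edge, the nodes are independent and uniform. All these models are regular.

Relative to the component with no edge, the likelihood is
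$$\mathbf E_\theta\prod_j(1+\theta u_jv_j),\tag{4}$$
where the product is over the samples in which the head of the edge is not intervened on. In (a)–(c), the sign of $\theta$ is uniform. Then (4) equals $1$ for one sample, and lies in $[1-7\epsilon^2,1+7\epsilon^2]$ for at most four.

We use two facts about transcript laws $\mathsf P$ and $\mathsf Q$. Write $\mathsf P/\mathsf Q=\prod_xR_x$, with one likelihood ratio for each entity and component. Dividing $\mathsf P$ by $R_x$ gives the transcript law with that one component switched, so $\mathbf E_{\mathsf P}[1/R_x]=1$. Since $\log R\le(1-1/R)+(R-1)^2/R$,
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\sum_x\mathbf E_{\mathsf P}\frac{(R_x-1)^2}{R_x}.\tag{5}$$
Second, suppose an event has probability at least $1-\delta$ under $\mathsf P$ and at most $\delta'$ under $\mathsf Q$. Data processing gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\ge(1-\delta)\log(1/\delta')-\log2.\tag{6}$$

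(a) By (4), one sample has the same law for the empty graph and for a perfect matching.

(b) Under $\mathsf Q$, let $\lceil M/2\rceil$ entities have the empty graph, and let the others have $\ell/2$ disjoint edges. Let $\mathsf P_i$ move entity $i$ from the first cluster to the second. The correct outputs for the $\mathsf P_i$ are distinct, and all are wrong under $\mathsf Q$. So one of them has $\mathsf Q$-probability at most $2\delta/M$. By (5), $\mathrm{KL}(\mathsf P_i\|\mathsf Q)=O(\ell\epsilon^4)$. Now apply (6).

(c) Under $\mathsf P$, a cluster of $m$ entities has a perfect matching. Let $\mathsf Q_e$ reverse the edge $e$ in all its members. The ratio for an entity is $1$ unless it intervenes on an endpoint of $e$, and then it is $1+O(\epsilon^2)$. Each entity intervenes on at most four edges. So for some $e$, the expected number of entities that intervene on $e$ is at most $8m/n$. By (5), $\mathrm{KL}(\mathsf P\|\mathsf Q_e)=O(m\epsilon^4/n)$. Apply (6) with $\delta'=\delta$.

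(d) Fix $\theta=\epsilon$. Let the two clusters have a perfect matching and its reversal, so that $\alpha=1$. An observational sample has the same law in both clusters. The laws of an atomic sample differ in at most one component, and their divergence is $O(\epsilon^2)$. Define $\mathsf P_i$ and $\mathsf Q$ as in (b). With $N$ samples per entity, the chain rule gives $\mathrm{KL}(\mathsf P_i\|\mathsf Q)=O(N\epsilon^2)$. Apply (6) with $\delta'=2\delta/M$. ∎
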